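\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\dist}{dist}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\betaoff}{\beta^{\mathrm{off}}}
\newcommand{\Bmin}{\mathcal{B}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eemph}[1]{\textbf{\textit{#1}}}

\title{Oscillator Stability and Steady-State Buffer Size\\
in Bidirectional bittide Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bittide network keeps its nodes logically synchronous by steering
their oscillators so that no elastic buffer overflows or empties. We
determine, up to universal constants, how large the buffers must be
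after boot when the oscillators wander. The model has discrete frames,
sampled control, bidirectional links with latency, and worst-case
errors of $\delta\geq1$ frames in reading the occupancy. Suppose that a
base frequency changes by at most $\sigma(T)$ in time $T$, that the
relative correction is at most $\mu$, and let $\tau=\delta/\mu$. On
every connected graph of diameter $D$, the least achievable swing in
occupancy, plus $\delta$, has order $\delta(1+I)$, where
\[
  I=\int_{\tau}^{\tau D}\frac{dT}{T\log(\mu/\sigma(T))}.
\]
We assume that $\mu$ is at least a large constant times the frequency
tolerance, that the sample period plus the latency is at most $\tau$,
and, for the upper bound, that $\mu(1+I)$ is below a small constant.
The lower bound applies to every deterministic controller. The upper
bound is attained by a decentralized controller which knows $\sigma$
and $D$, but uses no messages, no leader and no other knowledge of the
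graph. The formula covers constant, doubly logarithmic and logarithmic
growth in $D$, and identifies when the buffer size can be independent
of the size of the network.
\end{abstract}

\section{Introduction}

A bittide system lets a network of independently clocked machines
execute as though it were one synchronous circuit~\cite{spalink,ls}.
Each link ends in an elastic buffer, and each node steers its
oscillator using only the occupancies of its own buffers. An overflow
or underflow is fatal, while every extra frame of buffering adds a tick
of latency. The basic design question is therefore how small the
buffers can be.

Lall and Spalink~\cite{occ} computed the limiting occupancy under
proportional control, in a fluid model with constant base frequencies,
and left open the effects of quantization and sampling. In that model
the occupancy converges, and its limit can be removed by recentering
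the buffers after boot~\cite{reframing}. The size of a buffer is then
set by how far the occupancy continues to move. It does move, because
base frequencies wander with temperature and age. For example, on a
path of $n$ nodes with zero latency and gain $k$, shifting the base
frequencies of the two halves by $\pm\rho$ displaces the equilibrium of
the middle buffer by $\rho n/(2k)$. Keeping buffers small in the presence
of such drift is among the control objectives posed
in~\cite[Section~8]{bms}.

We ask what the best controller can do. We work with the sampled frame
model on a bidirectional network, with a common start and with reading
errors of up to $\delta\geq 1$ frames. An oscillator is described by
its tolerance $\rho$ and by a stability profile $\sigma(T)$, which
bounds the change of its frequency in time $T$. If the correction is at
most $\mu$, then $\tau=\delta/\mu$ is the time needed to move a phase
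by one reading error. We assume that $\rho\leq\mu/1024$ and that the
sample period plus the latency is at most $\tau$. The answer is given
by the single number
\begin{equation}
  \label{eqn:I}
  I=\int_{\tau}^{\tau D}\frac{dT}{T\log(\mu/\sigma(T))},
\end{equation}
where $D$ is the diameter. Under any deterministic controller, some
buffer can be made to swing repeatedly by $\delta(I/48-7)$ frames
(Theorem~\ref{thm:lower}). If also $\mu(1+I)\leq10^{-5}$, there is a
decentralized controller which, after a boot phase of length
$O(\tau D^2\log D)$, holds every buffer within $O(\delta(1+I))$ frames
of its offset (Theorem~\ref{thm:upper}). This extra condition says that
the time a frame spends in such a buffer is also at most of order
$\tau$. The constants are large and we have not optimized them, so the
result is a scaling law and not a numerical design rule.

When frequencies may change instantly, $I$ is proportional to $\log D$,
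and we recover the order of the classical bound for gradient clock
synchronization~\cite{llw}. Lenzen~\cite{lenzen} recently improved the
base of that logarithm by locking all frequencies to a root node, which
uses stability at one time scale. Formula~\eqref{eqn:I} shows that all
time scales between $\tau$ and $\tau D$ matter, and the gain from using
them can be exponential. For instance, if $\mu/\rho$ is fixed and a frequency
changes at a bounded rate, needing time $\tau D$ to cross its tolerance
band, then one time scale gives order $\log D$, whereas $I$ has order
$\log\log D$.

The main new ingredient is a way to calibrate frequencies at many
scales without communication. While phases are locked, the average of a
node's own correction tells it how its oscillator compares with those
nearby. Feeding that average back is dangerous, because it also
contains the temporary effort spent in catching up with distant nodes.
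Our controller takes the average during scheduled windows in which it
ignores small phase differences. In these windows the network obeys a
maximum principle, which prevents the calibrations at different scales
from amplifying one another.

\section{Notation}

The network is a finite connected undirected graph $\mathcal G$, and
each edge represents two links, one in each direction. We write
$\dist(i,j)$ for the hop distance and $D\geq2$ for the diameter.
Inequalities between vectors hold entrywise, and logarithms are
natural. For a vector $g$ indexed by the nodes and $U>0$, define the
\eemph{envelope}
\[
  (E_Ug)_i=\max_j\bigl(g_j-\dist(i,j)/U\bigr).
\]
This is the usual Lipschitz majorant~\cite{mcshane}. Its entries at
adjacent nodes differ by at most $1/U$. The map $E_U$ is monotone,
commutes with adding a constant, and satisfies
\begin{equation}
  \label{eqn:env}
  g\leq E_Ug\leq\max_j g_j,
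  \qquad E_{U'}E_U=E_U\quad\text{for }U'\leq U.
\end{equation}

\section{Modeling}

\subsection{Abstract frame model}

We use the abstract frame model~\cite{bms} with a relative frequency
correction, which is the form that describes the hardware~\cite{hw}.
The unit of time is one nominal tick. Node $i$ has phase $\theta_i$,
base frequency $\wu_i$ and correction $c_i$. The link $j\to i$ has
physical latency $l_{j\to i}\in[0,l^{\max}]$ and logical latency
$\lambda_{j\to i}\in\mathbb Z$. The phases and occupancies satisfy
\begin{equation}
  \label{eqn:afm}
  \begin{aligned}
    \dot\theta_i(t)&=\wu_i(t)\bigl(1+c_i(t)\bigr),\\
    \beta_{j\to i}(t)&=\floor{\theta_j(t-l_{j\to i})}
      -\floor{\theta_i(t)}+\lambda_{j\to i}.
  \end{aligned}
\end{equation}
As with the steady initial conditions of~\cite{occ}, all controllers
start at $t=0$ and the offsets are $\betaoff=\beta(0)$. The occupancy
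is an unrestricted integer, like the virtual buffers used during boot
in~\cite{hw}.

Node $i$ takes a sample whenever $\theta_i(t)-\theta_i(0)$ is a
nonnegative multiple of the sample period $p$. For each incoming link
it then obtains an integer \eemph{reading} $y_{j\to i}$ with
\[
  \bigl|y_{j\to i}-(\beta_{j\to i}(t)-\betaoff_{j\to i})\bigr|\leq\delta.
\]
The error is otherwise arbitrary. It accounts for effects such as link
jitter and the passage of a counter between clock domains. A
\eemph{controller} specifies, for each node, a deterministic map from
the readings so far at that node to a correction in $[-\mu,\mu]$. The
correction takes effect $d$ localticks after the sample, where
$0\leq d<p$, and is held until the next one takes effect. Before the
first, $c_i=0$. The maps may depend on the graph and all other
parameters, but not on the functions $\wu_i$.

\subsection{Oscillator model}

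The base frequencies are unknown measurable functions which satisfy
\begin{equation}
  \label{eqn:osc}
  |\wu_i(t)-1|\leq\rho,\qquad
  |\wu_i(t)-\wu_i(t')|\leq\sigma(|t-t'|)\quad\text{for }t\neq t'.
\end{equation}
The \eemph{stability profile} $\sigma$ is a worst-case counterpart of
the Allan deviation~\cite{allan}. Constant but unknown frequencies
correspond to $\sigma=0$, and arbitrary variation within the tolerance
to $\sigma=2\rho$.

\begin{defn}
  Let $\tau=\delta/\mu$. The system parameters are \eemph{admissible} if
  \begin{itemize}
  \item $\delta$ is a positive integer, $0<\mu\leq1/4$ and
    $0<\rho\leq\mu/1024$,
  \item $p+l^{\max}\leq\tau$,
  \item $\sigma:(0,\infty)\to[0,2\rho]$ is nondecreasing and
    $\sigma(T)/T$ is nonincreasing.
  \end{itemize}
\end{defn}

The last condition holds for every concave nondecreasing profile with
values in $[0,2\rho]$. We define $I$ by~\eqref{eqn:I}, with $I=0$ when
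$\sigma=0$. A \eemph{run} of a controller is a solution
of~\eqref{eqn:afm} for some base frequencies
satisfying~\eqref{eqn:osc} and some permitted readings.

\begin{defn}
  The \eemph{swing} of a link $e$ in a run is
  $\lim_{t_0\to\infty}\sup_{t,t'\geq t_0}|\beta_e(t)-\beta_e(t')|$.
  The \eemph{minimum buffer size} $\Bmin$ is the infimum over
  controllers of the supremum of the swing over runs and links.
\end{defn}

A buffer smaller than its swing eventually fails, however long the boot
phase lasts and however the buffer is recentered at the end of it.

With admissible parameters, every $\dot\theta_i$ lies in
$[1-2\mu,1+2\mu]\subset[1/2,3/2]$. Removing the floors and the latency
from~\eqref{eqn:afm} therefore gives
\begin{equation}
  \label{eqn:phase}
  \bigl|\beta_{j\to i}(t)-\beta_{j\to i}(t')
  -(\theta_j-\theta_i)(t)+(\theta_j-\theta_i)(t')\bigr|
  \leq2+4\mu l^{\max}\leq6\delta.
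\end{equation}

\section{Unavoidable buffer swing}

We follow the method of~\cite{fl,llw}, in which phase differences are
hidden in the measurement errors along successively shorter paths. Here
the hidden perturbation must also respect the profile $\sigma$. Call a
run \eemph{quiet} after $t_0\geq0$ if all base frequencies equal $1$
from $t_0$ on and all readings taken after $t_0$ are exact.

Given $t_0$ and $T>0$, let $Z$ be zero up to $t_0$, with derivative the
symmetric tent of height $2/T$ on $[t_0,t_0+T]$. Thus $Z(t_0+T)=1$. We
call $\alpha\dot Z$ a \eemph{bump} if $0\leq4\alpha\leq T\sigma(T)$. A
bump has height at most $\sigma(T)/2\leq\rho$ and slope at most
$\sigma(T)/T$, so in time $T'$ it changes by at most
$\sigma(T)\min\{1,T'/T\}\leq\sigma(T')$. It follows that $1$ plus any
sum of bumps on nonoverlapping intervals satisfies~\eqref{eqn:osc}.
Indeed, if $t$ and $t'$ lie under different bumps, then each bump
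vanishes at the other time, so both values lie in
$[0,\sigma(|t-t'|)]$. All base frequencies in this section have this
form.

\begin{lem}
  \label{lem:shift}
  Suppose the parameters are admissible, and a run with phases $\theta$
  is quiet after $t_0$. Let $v$ be a node, let $r,T>0$ satisfy
  $\delta r\leq T\sigma(T)$, and set
  $\alpha_i=(\delta/4)\min\{\dist(i,v),r\}$. Then there is a run which
  agrees with the given one up to $t_0$, is quiet after $t_0+T$, and
  has phases
  \[
    \theta'_i(t)=\theta_i\bigl(t+\alpha_iZ(t)\bigr)
    \qquad\text{for }t\leq t_0+T.
  \]
\end{lem}

\begin{proof}
  Add the bump $\alpha_i\dot Z$ to $\wu_i$. Up to time $t_0+T$ give
  each node the same sequence of readings as in the old run, and
  afterwards give it exact readings. Up to that time its correction is
  the same function of its phase as before, so the chain rule shows
  that $\theta'$ solves~\eqref{eqn:afm}.

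  It remains to check that the copied readings are permitted. Suppose
  node $i$ samples at time $t\in(t_0,t_0+T]$ in the new run. The same
  sample was taken at time $t+\alpha_iZ(t)>t_0$ in the old run, and was
  exact. For a link $j\to i$ of latency $l$, the two occupancies differ
  only in that $\floor{\theta_j}$ is evaluated at $t-l+\alpha_jZ(t-l)$
  in one and at $t-l+\alpha_iZ(t)$ in the other. These times differ by
  at most $\delta/4+\rho l\leq\delta/2$. So the phases differ by at
  most $\delta$, and since $\delta$ is an integer, so do their floors.
\end{proof}

\begin{thm}
  \label{thm:lower}
  Suppose the parameters are admissible. Then every controller has a
  run in which some link has swing at least $\delta(I/48-7)$.
\end{thm}

\begin{proof}
  We may assume $\sigma\neq0$, so that $\sigma$ is everywhere positive.
  Let $r_0$ be the largest power of two not exceeding $D$. As long as
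  $r_m\sigma(\tau r_m)/(1024\mu)\geq1$, let $r_{m+1}$ be the largest
  power of two not exceeding this number. Let $r_M$ be the last term so
  defined, and put $r_{M+1}=1$. Since $\mu/\sigma\geq2^9$, for
  $0\leq m\leq M$ we have
  \[
    r_m/r_{m+1}\leq2^{11}\mu/\sigma(\tau r_m)
    \leq\bigl(\mu/\sigma(\tau r_m)\bigr)^3.
  \]
  As $\sigma$ is nondecreasing, the interval $[\tau r_{m+1},\tau r_m]$
  contributes at most $3$ to~\eqref{eqn:I}. The interval
  $[\tau r_0,\tau D]$ contributes at most $1$. Hence $I\leq3M+4$.

  Take a run which is quiet after $t_0$, and write
  $\psi_i(t)=\theta_i(t)-\theta_i(t_0)$. We claim that for each
  $m\leq M$ the run can be modified after $t_0$ so that it is quiet
  after some time $t_m$, and some nodes $v,w$ at distance $r_m$ satisfy
  \[
    \psi_w(t_m)-\psi_v(t_m)\geq m\delta r_m/16.
  \]
  This is trivial for $m=0$. Given the claim for $m<M$, let
  $T=\tau r_m/32$ and $t_{m+1}=t_m+T$. In the quiet run
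  $\psi_w-\psi_v$ decreases by at most $2\mu T=\delta r_m/16$ by time
  $t_{m+1}$. Cut a shortest path from $v$ to $w$ into pieces of length
  $r_{m+1}$. The ends $v',w'$ of one piece satisfy
  \[
    \psi_{w'}(t_{m+1})-\psi_{v'}(t_{m+1})\geq(m-1)\delta r_{m+1}/16.
  \]
  We have $\delta r_{m+1}\leq T\sigma(32T)/32\leq T\sigma(T)$, so we may
  apply Lemma~\ref{lem:shift} at time $t_m$ with node $v'$ and
  $r=r_{m+1}$. At time $t_{m+1}$ the phase of $v'$ is unchanged, and
  that of $w'$ is larger by at least $\alpha_{w'}/2=\delta r_{m+1}/8$.
  This proves the claim.

  For $m=M$, the values $\psi(t_M)$ differ by at least $M\delta/16$
  across some edge. By~\eqref{eqn:phase}, an occupancy changes between
  $t_0$ and $t_M$ by at least $M\delta/16-6\delta\geq\delta(I/48-7)$.
  Begin with the run in which all base frequencies are $1$ and all
  readings are exact, and repeat the construction indefinitely, each
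  time starting one unit after the previous one ends. In the limiting
  run, one of the finitely many links is selected infinitely often.
\end{proof}

\section{A layered controller}

In this section and in Sections~\ref{sec:phase}--\ref{sec:steady}, we
assume that the parameters are admissible and that
$\mu(1+I)\leq10^{-5}$. We fix
\[
  \kappa=60,\qquad\Lambda=600(1+I),
\]
so that $\kappa\Lambda+5\leq1/\mu$.

\subsection{Rounds}

We first pass to logical time, in which the system is synchronous. Let
$P=p\floor{\tau/p}$, so that $\tau/2\leq P\leq\tau$. The controller
uses only the samples at $\theta_i-\theta_i(0)=kP$, for
$k=0,1,\dots$. At the $k$th of these it chooses $z_i(k)\in[0,1/2]$ and
sets $1+c_i=1/(1-\mu z_i(k))$, which gives $0\leq c_i\leq\mu$. Let
$T_i(k)$ be the time at which this correction takes effect. We call
$[T_i(k),T_i(k+1))$ \eemph{round} $k$ at node $i$. It lasts at most
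$2\tau$. Define the \eemph{lead}
\[
  x_i(k)=\frac{kP+d-T_i(k)}{\mu P}.
\]
Let $\gamma_i(k)=1-\mu a_i(k)$ be the average of $1/\wu_i$ over the
round, taken with respect to phase. The length of the round is
$P\gamma_i(k)(1-\mu z_i(k))$, and so, exactly,
\begin{equation}
  \label{eqn:x}
  x_i(k+1)-x_i(k)=a_i(k)+\gamma_i(k)z_i(k).
\end{equation}
By~\eqref{eqn:osc} we have $|1/\wu_i-1|\leq2\rho$, and $1/\wu_i$
changes by at most $\frac32\sigma(T)$ in time $T$. Hence
$|x_i(0)|\leq1/2$, and for positive integers $K$
\begin{equation}
  \label{eqn:a}
  |a_i(k)|\leq2^{-9},\qquad 0.9\leq\gamma_i(k)\leq1.1,\qquad
  |a_i(k)-a_i(h)|\leq3\sigma(\tau K)/\mu\quad\text{if }|k-h|<K.
\end{equation}
In particular, each difference $x_j-x_i$ changes by at most $1$ per
round. Let $\hat y_{ji}(k)$ be the reading of link $j\to i$ used for
round $k$, divided by $\mu P$.

\begin{lem}
  \label{lem:read}
  We have $\hat y_{ji}(k)=(1+\eta)(x_j(k)-x_i(k))+\xi$ for some
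  $|\eta|\leq2\mu$ and $|\xi|\leq22$. Throughout round $k$ at node $i$,
  \[
    |\beta_{j\to i}(t)-\betaoff_{j\to i}|
    \leq2\delta\,|x_j(k)-x_i(k)|+14\delta.
  \]
\end{lem}

\begin{proof}
  Let $\Theta(t)=(\theta_j-\theta_i)(t)-(\theta_j-\theta_i)(0)$, so
  that $|\dot\Theta|\leq4\mu$. Then
  \[
    \Theta(T_i(k))=\theta_j(T_i(k))-\theta_j(T_j(k))
    =(1+\eta)\,\mu P\,(x_j(k)-x_i(k)),
  \]
  where $1+\eta$ is an average of $\dot\theta_j$. The sample precedes
  $T_i(k)$ by at most $2p$. By~\eqref{eqn:phase} the reading differs
  from $\Theta(T_i(k))$ by at most
  $\delta+2+4\mu l^{\max}+8\mu p\leq11\delta$. Dividing by
  $\mu P\geq\delta/2$ gives the first claim. During the round $\Theta$
  changes by at most $8\mu\tau=8\delta$, and~\eqref{eqn:phase} gives
  the second.
\end{proof}

\subsection{Parameters}

The controller has layers $s=1,\dots,S$. Layer $s$ calibrates
frequencies to accuracy of order $\eps_s$. It does so once every $V_s$
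rounds, using a window of $U_s$ rounds. Later layers are more accurate,
but act over shorter times and distances. Define
\[
  q_s=2^{-2^{s+1}},\qquad\eps_s=q_s^6\quad(s\geq0),\qquad
  \hs(r)=\max\{\sigma(\tau r)/\mu,\;r/D^2\}.
\]
Thus $\eps_{s+1}=\eps_s^2$. The function $\hs$ is nondecreasing and
$\hs(r)/r$ is nonincreasing, so $\hs$ is continuous. For $s\geq1$ let
$H_s$ be the largest $r>0$ with $\hs(r)\leq\eps_s$, or zero if there is
none, and set
\[
  U_s=\floor{\eps_s^3\Lambda^{-s}H_s},\qquad V_s=U_s/\eps_s.
\]
Let $S$ be the number of $s$ with $U_s\geq1$. The sequence $H_s$ is
nonincreasing and at most $D^2$. Hence $S\leq\log D$, and for
$1\leq s\leq S$
\begin{equation}
  \label{eqn:scales}
  V_s\leq D^2,\qquad\hs(V_s)\leq\eps_s,\qquad
  U_{s+1}\leq2\eps_s^3U_s/\Lambda,\qquad V_{s+1}\leq\eps_{s+1}V_s.
\end{equation}

Let $s_0$ be the largest $s\geq1$ with $\eps_sU_s\geq2D$, or zero if
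there is none. Define the distance scales
\[
  R_s=\max\{2D,U_{s_0+1}\}\quad(0\leq s\leq s_0),\qquad
  R_s=U_s\quad(s_0<s\leq S),\qquad R_{S+1}=1.
\]
These are nonincreasing and at most $D^2$. By~\eqref{eqn:scales},
\begin{equation}
  \label{eqn:R}
  R_s\leq\eps_sU_s\quad(1\leq s\leq s_0),\qquad
  R_{s+1}\leq\eps_sU_s\quad(1\leq s<S).
\end{equation}
For $s_0\leq s<S$ let $M_s$ be the least integer $M\geq0$ with
$q_s^MR_s\leq\eps_{s+1}U_{s+1}$, and let $M_S$ be the least with
$q_S^MR_S\leq1$. Finally, define the \eemph{deadbands}
\[
  n_s=0\quad(0\leq s\leq s_0),\qquad
  n_{s+1}=n_s+2M_s\quad(s_0\leq s\leq S).
\]
The buffer size will be proportional to $n_{S+1}+1$. The next result is
where the integral enters.

\begin{lem}
  \label{lem:count}
  We have $n_{S+1}\leq\Lambda$.
\end{lem}

\begin{proof}
  Let $\ell_s=\log(1/q_s)$, $D_s=\min\{R_s,D\}$ and
  $w_s=\log(D_s/D_{s+1})/\ell_s$. All sums are over $s_0\leq s\leq S$.
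  The choice of $s_0$ gives $R_s\leq2D_s/\eps_{s+1}$ in this range.
  Since $\log(1/\eps_{s+1})=12\ell_s$,
  \[
    M_s\leq1+\ell_s^{-1}\log\frac{R_s}{\eps_{s+1}R_{s+1}}\leq26+w_s.
  \]
  If $s_0+2\leq s<S$, then~\eqref{eqn:scales} gives $U_s\leq D$ and
  $w_s\geq18$, so that $M_s\leq3w_s$. At most three indices remain, and
  hence $\sum M_s\leq78+3\sum w_s$.

  Let $g(r)=\log(1/\hs(r))$. On $[1,D]$ we have
  $0<1/g(r)\leq1/\log(\mu/\sigma(\tau r))+1/\log D$, so
  $\int_1^Ddr/(rg(r))\leq I+1$. Suppose $w_s>0$. Then
  $D_{s+1}=\max\{U_{s+1},1\}$, which exceeds
  $\frac12\eps_{s+1}^3\Lambda^{-s-1}H_{s+1}$. For
  $r\geq\Lambda^{s+1}D_{s+1}$ we therefore have
  $\hs(2r/\eps_{s+1}^3)>\eps_{s+1}$. This implies
  $\hs(r)\geq\eps_{s+1}^4/2$, and so $g(r)\leq49\ell_s$. Thus
  \[
    w_s\leq\frac{(s+1)\log\Lambda}{\ell_s}
    +49\int_{D_{s+1}}^{D_s}\frac{dr}{rg(r)}.
  \]
  Summing gives $\sum w_s\leq3\log\Lambda+49(I+1)$. Therefore
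  \[
    n_{S+1}=2\sum M_s\leq450+294I+18\log\Lambda\leq566+312I\leq\Lambda.
    \qedhere
  \]
\end{proof}

\subsection{Control law}

Let $K_s=2000(s+1)D^2$ for $s\geq-1$. Layer $s\in\{1,\dots,S\}$ divides
the rounds from $K_s$ onward into \eemph{periods} of $V_s$ rounds. The
last $U_s$ rounds of each period form a \eemph{window}. Let $n(k)$ be
the largest $n_s$ among layers with a window containing round $k$, or
zero if there is none. An odd integer $m$ is \eemph{enabled} in round
$k$ if $m>n(k)$. A node follows this schedule by counting its own
ticks. It applies
\begin{equation}
  \label{eqn:law}
  z_i(k)=\min\Bigl\{\frac12,\;\frac{u_i(k)}4+\sum_{s=1}^Sb_i^s(k)\Bigr\}.
\end{equation}

\paragraph{The switch.} We set $u_i(k)=1$ if some enabled $m$ satisfies
\begin{equation}
  \label{eqn:switch}
  \max_j\hat y_{ji}(k)\geq(m-\tfrac12)\kappa
  \quad\text{and}\quad
  \min_j\hat y_{ji}(k)\geq-(m+\tfrac12)\kappa,
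\end{equation}
where $j$ ranges over the neighbors of $i$. Otherwise $u_i(k)=0$. When
$n(k)=0$ this is the usual rule for gradient clock
synchronization~\cite{llw,ko,pals}.

\paragraph{The biases.} At the end of each window $W$ of layer $s$, node
$i$ computes from its own past corrections the \eemph{target}
\begin{equation}
  \label{eqn:target}
  \hat b_i=\max\{0,\;\bar\zeta_i-100\eps_s\},\qquad
  \bar\zeta_i=\frac1{U_s}\sum_{h\in W}\zeta_i(h),\qquad
  \zeta_i(h)=z_i(h)-\sum_{r<s}b_i^r(h).
\end{equation}
During the next period $b_i^s$ moves linearly from the preceding target
$\hat b_i^-$ to this one. That is, $h$ rounds into the period it equals
$(1-h/V_s)\hat b_i^-+(h/V_s)\hat b_i$. Targets which do not yet exist
are taken to be zero, and $b_i^s=0$ before round $K_s$. All targets lie
in $[0,1/2]$, so $b_i^s$ changes by at most $1/(2V_s)$ per round.

\begin{lem}
  \label{lem:switch}
  Let $\Delta^+$ and $\Delta^-$ be the maximum and minimum of
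  $x_j(k)-x_i(k)$ over the neighbors $j$ of $i$, and let
  $0\leq m\leq\Lambda$ be an integer.
  \begin{enumerate}
  \item[(a)] If $m$ is odd and enabled, $\Delta^+\geq m\kappa-1$ and
    $\Delta^-\geq-m\kappa-1$, then $u_i(k)=1$.
  \item[(b)] If $m$ is even, $\Delta^+\leq m\kappa+1$ and
    $\Delta^-\leq-m\kappa+1$, then $u_i(k)=0$.
  \item[(c)] If $m\leq n(k)$ and $\Delta^+\leq m\kappa+5$, then
    $u_i(k)=0$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Let $|X|\leq1/\mu$. By Lemma~\ref{lem:read}, $x_j-x_i\geq X$ implies
  $\hat y_{ji}\geq X-24$, and $x_j-x_i\leq X$ implies
  $\hat y_{ji}\leq X+24$. Since $\kappa/2=30$, this gives (a) and (c).
  In case (b), an odd $m'$ satisfying the first inequality
  of~\eqref{eqn:switch} has $m'\leq m-1$, and one satisfying the second
  has $m'\geq m+1$.
\end{proof}

For $R\geq1$ let $L(R)=\lceil7\kappa R\rceil$, which is at most
$8\kappa R$.

\begin{lem}
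  \label{lem:enabled}
  Let $0\leq s\leq S$ and $R\geq1$, and consider $L(R)$ consecutive
  rounds. Suppose either that $R\geq U_{s+1}$, or that $R\geq U_{s+2}$
  and none of these rounds lies in a window of layer $s+1$. Then each
  odd $m>n_s$ is enabled in at least $5\kappa R$ of them.
\end{lem}

\begin{proof}
  Only a window of a layer $r>s$ can disable $m$, and the windows of
  layer $r$ cover at most $\eps_rL(R)+U_r$ of the rounds.
  By~\eqref{eqn:scales}, in either case at most $L(R)/4+2R$ rounds are
  lost. This leaves at least $5.25\kappa R-2R\geq5\kappa R$.
\end{proof}

\section{Limiting buffer occupancy}

Fix a run of the controller. For $0\leq s\leq S$ define the
\eemph{calibrated rates}
\[
  f_i^s(k)=a_i(k)+\gamma_i(k)\sum_{r\leq s}b_i^r(k),\qquad f=f^S.
\]
We call round $k$ \eemph{regular} if
\begin{equation}
  \label{eqn:regular}
  f^{s-1}(k)\leq f^s(k)\leq E_{U_s}f^{s-1}(k)
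  \qquad\text{for }s=1,\dots,S.
\end{equation}
We will show that all rounds are regular. By~\eqref{eqn:env}, in a
regular round
\begin{equation}
  \label{eqn:sandwich}
  f^{s-1}\leq f\leq E_{U_s}f^{s-1}\quad(1\leq s\leq S),
  \qquad a\leq f\leq\max_ja_j.
\end{equation}
So the layers from $s$ onward, taken together, stay under the envelope
that bounds layer $s$ alone. By~\eqref{eqn:a} the total bias is then
less than $1/4$, the cap in~\eqref{eqn:law} is inactive, and for all
$i,j$
\begin{equation}
  \label{eqn:dyn}
  x_i(k+1)-x_i(k)=f_i(k)+\gamma_i(k)u_i(k)/4,\qquad
  |f_i(k)-f_j(k)|\leq2^{-8}.
\end{equation}

\subsection{Phase differences}
\label{sec:phase}

Following~\cite{llw,ko}, we use the potentials
\[
  \Psi_n(k)=\max_{i,j}\bigl(x_j(k)-x_i(k)-n\kappa\dist(i,j)\bigr),
\]
which are nonnegative and nonincreasing in $n$. The next result adapts
the argument of those papers. What matters here is that the rates need
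to agree only over distances of order $R$.

\begin{lem}
  \label{lem:contract}
  Let $n\geq0$ be even with $n+2\leq\Lambda$, let $q>0$ and $R\geq1$,
  and let $k'=k-L(R)\geq0$. Suppose $\Psi_n(h)\leq\kappa R$ for
  $k'\leq h\leq k$. Suppose the rounds $k',\dots,k-1$ are regular, that
  $n+1$ is enabled in at least $5\kappa R$ of them, and that in each of
  them $|f_i-f_j|\leq q/16$ whenever $\dist(i,j)\leq2R$. Then
  $\Psi_{n+2}(k)\leq\kappa qR$.
\end{lem}

\begin{proof}
  Write $e=q/16$ and $L=L(R)$, and fix a node $i$. Subtracting a common
  sequence from all leads changes no differences, so we may assume that
  $f_i=0$. Then $x_i$ is nondecreasing, and $|f_v|\leq e$ for nodes $v$
  within distance $2R$ of $i$. Let
  \[
    A(h)=\max_v\bigl(x_v(h)-(n+2)\kappa\dist(i,v)\bigr).
  \]
  It suffices to show $A(k)-x_i(k)\leq2eL$, since $2eL\leq\kappa qR$.

  The bound on $\Psi_n$ places every maximizer within distance $R/2$ of
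  $i$. Suppose $v\neq i$ is a maximizer at $h+1$. Then at $h+1$ every
  neighbor $w$ has $x_w-x_v\leq(n+2)\kappa$, and a neighbor closer to
  $i$ has $x_w-x_v\leq-(n+2)\kappa$. At $h$ these inequalities hold to
  within $1$. Lemma~\ref{lem:switch}(b) gives $u_v(h)=0$, and so
  $A(h+1)\leq A(h)+e$. If $i$ is a maximizer at some $h\in[k',k]$, then
  starting from the last such $h$ we obtain $A(k)-x_i(k)\leq eL$, and
  we are done. Otherwise
  \begin{equation}
    \label{eqn:wait}
    A(k)\leq A(k')+eL.
  \end{equation}

  In this case let $j$ be a maximizer at $k'$, and define
  \[
    C(h)=\min_v\bigl(x_v(h)+(n+1)\kappa\dist(j,v)\bigr).
  \]
  The bound on $\Psi_n$ gives $C(k')\geq x_j(k')-\kappa R$. It also
  places every minimizer within distance $R$ of $j$, and hence within
  $2R$ of $i$. Therefore $C(h+1)\geq C(h)-e$ in every round. Suppose
  $v\neq j$ is a minimizer at $h+1$. Then at $h+1$ every neighbor $w$
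  has $x_w-x_v\geq-(n+1)\kappa$, and a neighbor closer to $j$ has
  $x_w-x_v\geq(n+1)\kappa$. If $n+1$ is enabled in round $h$, then
  Lemma~\ref{lem:switch}(a) gives $u_v(h)=1$, and so
  $C(h+1)\geq C(h)-e+1/5$. We deduce that
  \begin{equation}
    \label{eqn:catch}
    C(k)\geq x_j(k')-eL.
  \end{equation}
  Indeed, if $j$ is never a minimizer, then the enabled rounds
  contribute at least $\kappa R$. If $j$ is a minimizer at some $h$,
  then $C(h)=x_j(h)\geq x_j(k')-e(h-k')$, and $C$ loses at most $e$ per
  round thereafter. Finally,
  $x_i(k)\geq C(k)-(n+1)\kappa\dist(i,j)\geq A(k')-eL$, which
  with~\eqref{eqn:wait} completes the proof.
\end{proof}

\begin{lem}
  \label{lem:global}
  Suppose all rounds before $k_1$ are regular. Then
  $\Psi_0(k)\leq\kappa R_0$ for all $k\leq k_1$.
\end{lem}

\begin{proof}
  We use induction on $k$. Let $e=2^{-8}$ and $L=L(R_0)$. Fix $i$ and
  normalize as above, so that by~\eqref{eqn:dyn} we have $|f_v|\leq e$
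  for every $v$. Let $A(h)=\max_vx_v(h)$. By Lemma~\ref{lem:switch}(c)
  with $m=0$, a maximizer $v$ at $h+1$ has $u_v(h)=0$, so
  $A(h+1)\leq A(h)+e$. If $k<L$, then
  $A(k)-x_i(k)\leq1+eL\leq\kappa R_0$.

  Otherwise let $k'=k-L$, let $j$ be a maximizer at $k'$, and define
  $C$ as above with $n=0$. By induction $C(k')\geq x_j(k')-\kappa R_0$.
  Lemma~\ref{lem:enabled} with $s=s_0$ shows that $1$ is enabled in at
  least $5\kappa R_0$ of the rounds, so the proof of~\eqref{eqn:catch}
  applies. Hence $A(k)-x_i(k)\leq\kappa D+2eL\leq\kappa R_0$, because
  $R_0\geq2D$.
\end{proof}

\subsection{Calibration}

We now analyze one window. A new target lies under the envelope required
for regularity. It also reproduces the mean rate at which the node
actually ran, and that rate varies slowly across the graph when phase
differences are small.

\begin{lem}
  \label{lem:window}
  Consider a window of layer $s$ with first round $k_0$ and target
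  $\hat b$. Suppose its rounds are regular and
  $\Psi_{n_s}(k_0)\leq\kappa\eps_sU_s$. Let $k$ be a round in one of
  the next two periods, and let $g_i=f_i^{s-1}(k)+\gamma_i(k)\hat b_i$.
  \begin{enumerate}
  \item[(a)] We have $f^{s-1}(k)\leq g\leq E_{U_s}f^{s-1}(k)$.
  \item[(b)] If also $\Psi_\Lambda\leq\kappa\eps_sU_s$ at $k_0$ and at
    $k_0+U_s$, then for all $i,j$
    \[
      g_j-g_i\leq120\Lambda\dist(i,j)/U_s+260\eps_s.
    \]
  \end{enumerate}
\end{lem}

\begin{proof}
  Write $\eps=\eps_s$ and $U=U_s$. Let $B_i=\sum_{r<s}b_i^r$ and
  $\Phi_i(h,b)=f_i^{s-1}(h)+\gamma_i(h)b$. For $h$ in the window and
  $0\leq b\leq1/2$,
  \[
    \Phi_i(k,b)-\Phi_i(h,b)
    =\bigl(a_i(k)-a_i(h)\bigr)\bigl(1-\mu(B_i(h)+b)\bigr)
    +\gamma_i(k)\bigl(B_i(k)-B_i(h)\bigr).
  \]
  Here $|k-h|<3V_s$ and $0\leq B_i(h)\leq1/4$. By~\eqref{eqn:a}
  and~\eqref{eqn:scales} we have
  $|a_i(k)-a_i(h)|\leq3\hs(3V_s)\leq9\eps$ and
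  $|B_i(k)-B_i(h)|\leq3V_s\sum_{r<s}1/(2V_r)\leq3\eps$. Therefore
  \begin{equation}
    \label{eqn:slow}
    |\Phi_i(k,b)-\Phi_i(h,b)|\leq15\eps.
  \end{equation}
  Let $F_i=(x_i(k_0+U)-x_i(k_0))/U$. By~\eqref{eqn:x} this is the
  average of $\Phi_i(h,\zeta_i(h))$ over the window, and
  $0\leq\zeta_i(h)\leq1/2$ because the cap is inactive. Since $\Phi_i$
  is affine in $b$,
  \begin{equation}
    \label{eqn:F}
    |F_i-\Phi_i(k,\bar\zeta_i)|\leq15\eps.
  \end{equation}

  Next we bound $F$ from above. Let $G=E_Uf^{s-1}(k)+15\eps$.
  By~\eqref{eqn:sandwich}, and~\eqref{eqn:slow} with $b=0$, we have
  $f(h)\leq G$ throughout the window. For $k_0\leq h\leq k_0+U$ define
  the barrier
  \[
    Y_i(h)=\max_j\bigl(x_j(k_0)-n_s\kappa\dist(i,j)\bigr)+(h-k_0)G_i.
  \]
  Its entries at adjacent nodes differ by at most $n_s\kappa+1$. We
  claim that $x(h)\leq Y(h)$. This holds at $k_0$, so suppose it holds
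  at a round $h$ of the window. If $u_i(h)=0$, then $x_i$ increases by
  at most $G_i$, and the inequality persists. If $u_i(h)=1$, then since
  $n_s\leq n(h)$, Lemma~\ref{lem:switch}(c) gives a neighbor $j$ with
  \[
    x_i(h)<x_j(h)-n_s\kappa-5\leq Y_j(h)-n_s\kappa-5\leq Y_i(h)-4.
  \]
  Now $x_i$ increases by at most $G_i+1$, and again the inequality
  persists. This proves the claim. As
  $Y_i(k_0)-x_i(k_0)\leq\Psi_{n_s}(k_0)$, we obtain
  \begin{equation}
    \label{eqn:max}
    F\leq G+\kappa\eps=E_Uf^{s-1}(k)+75\eps.
  \end{equation}

  By~\eqref{eqn:target},
  \[
    g_i=\max\bigl\{f_i^{s-1}(k),\;
    \Phi_i(k,\bar\zeta_i)-100\gamma_i(k)\eps\bigr\}.
  \]
  Since $100\gamma_i(k)\geq90$, part (a) follows from~\eqref{eqn:F}
  and~\eqref{eqn:max}. Since $\bar\zeta_i\geq0$ and
  $100\gamma_i(k)\leq110$, the same formula and~\eqref{eqn:F} give
  $F-125\eps\leq g\leq F+15\eps$. Under the hypothesis of (b) we have
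  $F_j-F_i\leq2\kappa\Lambda\dist(i,j)/U+2\kappa\eps$, and (b) follows.
\end{proof}

\subsection{Steady state}
\label{sec:steady}

Small phase differences allow a layer to calibrate, and calibrated
rates make the phase differences smaller. The next result alternates
these two steps through the layers.

\begin{lem}
  \label{lem:layers}
  Suppose all rounds before $k_1$ are regular. Then the following hold
  for $0\leq s\leq S$.
  \begin{enumerate}
  \item[(F$_s$)] If $K_{s-1}+2D^2\leq k<k_1$, then
    $|f_i(k)-f_j(k)|\leq q_s/16$ for all $i,j$ when $s\leq1$, and for
    all $i,j$ with $\dist(i,j)\leq2U_s$ when $s\geq2$.
  \item[(A$_s$)] If $K_s\leq k\leq k_1$, then
    $\Psi_{n_{s+1}}(k)\leq\kappa R_{s+1}$.
  \item[(W$_s$)] If $s<S$ and a window of layer $s+1$ begins at
    $k_0\leq k_1$, then
    $\Psi_{n_{s+1}}(k_0)\leq\kappa\eps_{s+1}U_{s+1}$.
  \end{enumerate}
\end{lem}

\begin{proof}
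  We use induction on $s$.

  \emph{Proof of} (F$_s$). For $s\leq1$ this follows
  from~\eqref{eqn:dyn}, since $q_1/16=2^{-8}$. Let $s\geq2$. By round
  $k$, layer $s-1$ has completed at least two windows. By (W$_{s-2}$),
  (A$_{s-1}$), \eqref{eqn:R} and Lemma~\ref{lem:count}, the last two
  satisfy all the hypotheses of Lemma~\ref{lem:window}. The vector
  $f^{s-1}(k)$ is a convex combination of the two corresponding vectors
  $g$. So in round $k$, for all nodes $i,v$,
  \[
    f_v^{s-1}-f_i^{s-1}\leq120\Lambda\dist(i,v)/U_{s-1}+260\eps_{s-1}.
  \]
  By~\eqref{eqn:scales} we have $120\Lambda/U_{s-1}\leq1/U_s$. Hence,
  using~\eqref{eqn:sandwich} and the triangle inequality,
  \[
    f_j-f_i\leq\max_v\bigl(f_v^{s-1}-f_i^{s-1}-\dist(j,v)/U_s\bigr)
    \leq120\Lambda\dist(i,j)/U_{s-1}+260\eps_{s-1}.
  \]
  If $\dist(i,j)\leq2U_s$, the right-hand side is at most
  $480\eps_{s-1}^3+260\eps_{s-1}\leq261q_s^3$. This is at most $q_s/16$
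  because $q_s\leq2^{-8}$.

  \emph{Proof of} (A$_s$) \emph{and} (W$_s$). For $s<s_0$ both follow
  from Lemma~\ref{lem:global} and~\eqref{eqn:R}. Let $s\geq s_0$, put
  $r_m=q_s^mR_s$, and consider for $0\leq m\leq M_s$ the inequality
  \begin{equation}
    \label{eqn:step}
    \Psi_{n_s+2m}\leq\kappa r_m.
  \end{equation}
  All rounds below are at most $k_1$. For $m=0$ the inequality holds
  from round $K_{s-1}$ on, by Lemma~\ref{lem:global} if $s=s_0$ and by
  (A$_{s-1}$) otherwise. If $r_m<1$, then~\eqref{eqn:step} implies
  $\Psi_{n_s+2m+2}=0$, so we pass from $m$ to $m+1$ at once. If
  $r_m\geq1$, then Lemma~\ref{lem:contract} passes from $m$ to $m+1$
  with a delay of $L(r_m)\leq8\kappa r_m$ rounds, on any stretch of
  rounds from $K_{s-1}+2D^2$ on where Lemma~\ref{lem:enabled} applies
  with $R=r_m$. Its hypothesis on rates is supplied by (F$_s$), since
  $r_m\leq R_s\leq U_s$ for $s\geq1$.

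  Let $m^*$ be the least $m$ with $r_m\leq R_{s+1}$, so that
  $m^*\leq M_s$. For $m<m^*$ we have $r_m\geq U_{s+1}$, and the first
  case of Lemma~\ref{lem:enabled} applies everywhere. These steps have
  total delay at most $16\kappa R_s\leq960D^2$. So~\eqref{eqn:step}
  holds for $m^*$ from round $K_s$ on, and this implies (A$_s$).

  Now let $s<S$. The $V_{s+1}-U_{s+1}$ rounds just before $k_0$ come
  after $K_s$ and lie in no window of layer $s+1$. For $m^*\leq m<M_s$
  we have $r_m>\eps_{s+1}U_{s+1}\geq U_{s+2}$, so on this stretch the
  second case of Lemma~\ref{lem:enabled} applies. The remaining steps
  have total delay at most $16\kappa U_{s+1}\leq V_{s+1}-U_{s+1}$.
  Hence~\eqref{eqn:step} holds for $m=M_s$ at round $k_0$, which gives
  (W$_s$).
\end{proof}

\begin{thm}
  \label{thm:upper}
  Suppose the parameters are admissible and $\mu(1+I)\leq10^{-5}$. Then
  in every run of the controller~\eqref{eqn:law}, every link $e$
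  satisfies
  \[
    |\beta_e(t)-\betaoff_e|\leq10^5\,\delta\,(1+I)
    \qquad\text{for all }t\geq10^4\,\tau D^2\log D.
  \]
  The control law is the same at every node, and depends only on
  $\delta$, $\mu$, $p$, $\sigma$ and $D$.
\end{thm}

\begin{proof}
  Suppose all rounds before $k_1$ are regular, and let $1\leq s\leq S$.
  The vector $f^s(k_1)$ is a convex combination of two vectors with
  entries $f_i^{s-1}(k_1)+\gamma_i(k_1)\hat b_i$. In each, $\hat b$ is
  either zero or the target of a window completed before $k_1$. Both
  vectors lie between $f^{s-1}(k_1)$ and $E_{U_s}f^{s-1}(k_1)$. For the
  zero target this is~\eqref{eqn:env}, and otherwise it follows from
  (W$_{s-1}$) and Lemma~\ref{lem:window}(a). So round $k_1$ is regular,
  and by induction all rounds are.

  Now (A$_S$) and Lemma~\ref{lem:count} give
  $|x_j(k)-x_i(k)|\leq\kappa(\Lambda+1)$ for adjacent nodes and all
  $k\geq K_S$. By Lemma~\ref{lem:read} the occupancies are then within
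  $2\delta\kappa(\Lambda+1)+14\delta\leq10^5\delta(1+I)$ of their
  offsets. Round $K_S$ begins at every node by time $2\tau(K_S+1)$,
  which is at most $10^4\tau D^2\log D$ since $S\leq\log D$.
\end{proof}

The proof uses only that all distances are at most $D$, so an upper
bound on the diameter may be used in its place. During boot,
Lemmas~\ref{lem:read} and~\ref{lem:global} keep the relative occupancies
within $O(\delta D^2)$, so finite counters suffice.

\begin{cor}
  \label{cor:law}
  Suppose the parameters are admissible and $\mu(1+I)\leq10^{-5}$. Then
  \[
    \tfrac1{400}\,\delta(1+I)\;\leq\;\delta+\Bmin\;\leq\;
    3\cdot10^5\,\delta(1+I).
  \]
\end{cor}

\begin{proof}
  Theorem~\ref{thm:lower} gives
  $\delta+\Bmin\geq\delta\max\{1,I/48-6\}$, which implies the first
  inequality. The second follows from Theorem~\ref{thm:upper}.
\end{proof}

Under these hypotheses the graph affects the order of the buffer size
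only through its diameter. Fixed manufacturing offsets within the
tolerance $\rho$ do not affect it at all.

\subsection{Particular oscillators}

\paragraph{Unrestricted drift.} If $\sigma=2\rho$, then
$I=\log D/\log(\mu/(2\rho))$. This agrees with the order of the optimal
local skew in~\cite{llw}.

\paragraph{Power-law wander.} Let
$\sigma(T)=2\rho\min\{1,(T/T_c)^\alpha\}$ with $0<\alpha\leq1$, so that
a frequency needs time $T_c$ to cross its tolerance band. The case
$\alpha=1$ is a bounded rate of change. With $g_0=\log(\mu/(2\rho))$ and
$\tau\leq T_c\leq\tau D$, integration gives
\[
  I=\frac1\alpha\log\Bigl(1+\frac{\alpha\log(T_c/\tau)}{g_0}\Bigr)
  +\frac{\log(\tau D/T_c)}{g_0}.
\]
Time scales above $T_c$ contribute logarithmically, and those below it
only doubly logarithmically. For $T_c=\tau D$, with $\alpha$ and
$\mu/\rho$ fixed, $I$ has order $\log\log D$.

\paragraph{Bounded buffers.} For $T\leq\tau D$ we have
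$\sigma(\tau D)\,T/(\tau D)\leq\sigma(T)\leq\sigma(\tau D)$.
Substituting these bounds in~\eqref{eqn:I} gives
\begin{equation}
  \label{eqn:range}
  \log(1+J)\leq I\leq J,\qquad\text{where}\quad
  J=\frac{\log D}{\log(\mu/\sigma(\tau D))}.
\end{equation}
The two ends are attained by linear and by constant profiles. Since $I$
is bounded exactly when $J$ is, Corollary~\ref{cor:law} yields the
following criterion.

\begin{cor}
  \label{cor:bounded}
  Consider a family of systems with admissible parameters and
  $\mu(1+I)\leq10^{-5}$. Then $\Bmin/\delta$ is bounded over the family
  if and only if there is a single $\eta>0$ such that every member
  satisfies $\sigma(\tau D)\leq\mu D^{-\eta}$.
\end{cor}

\section{Related work}

The bittide mechanism originates in~\cite{spalink}. Logical synchrony
is formalized in~\cite{ls}, the frame model is from~\cite{bms}, and a
hardware realization is described in~\cite{hw}. Buffer occupancy has
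been analyzed in fluid models with constant base frequencies, under
proportional control~\cite{occ}, proportional-integral
control~\cite{res}, and centering procedures~\cite{reframing,rot}.
Those works evaluate particular controllers, whereas our question
concerns the best possible one.

By~\eqref{eqn:phase}, occupancy measures the phase difference between
neighbors. Minimizing that difference is the gradient clock
synchronization problem of Fan and Lynch~\cite{fl}. Lenzen, Locher and
Wattenhofer~\cite{llw} found its optimal logarithmic order when clock
rates vary arbitrarily. Kuhn and Oshman~\cite{ko} formulated the
algorithm in terms of offset estimates, and it has been developed for
clocking chips~\cite{pals}. We take from this literature the switching
rule~\eqref{eqn:switch}, the potentials $\Psi_n$, the arguments behind
Lemmas~\ref{lem:contract} and~\ref{lem:global}, and the pattern of the
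lower bound. Synchronization of clock rates as a problem of its own was
studied by Schossmaier~\cite{schoss}.

The closest work is that of Lenzen~\cite{lenzen}, who asks whether
stability of frequencies and of measurement errors can reduce the local
skew. His Theorem~4 locks each oscillator to a reference node, using
communication across the network. This replaces the tolerance in the
base of the logarithm by the residual frequency error at one locking
period. In our notation, and with freely varying reading errors, that
approach corresponds at best to the upper end $J$
of~\eqref{eqn:range}. Theorem~\ref{thm:upper} replaces $J$ by $I$,
which can be as small as $\log(1+J)$, and needs neither a reference nor
messages. Theorem~\ref{thm:lower} shows that this order cannot be
improved. Lenzen also treats slowly varying measurement errors,
self-stabilization and external time references, none of which we
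address. To our knowledge, the formula~\eqref{eqn:I}, the calibration
windows and the invariant~\eqref{eqn:regular} are new.

\section{Conclusions}

For bidirectional bittide networks with worst-case reading errors, and
under the hypotheses of Corollary~\ref{cor:law}, the buffer size needed
after boot is determined up to constants by one integral of the
stability profile. Each doubling of the time scale $T$ between $\tau$
and $\tau D$ costs of order $\delta/\log(\mu/\sigma(T))$ frames. No
deterministic controller avoids this cost, and a controller which sees
only its own buffers attains it.

Several restrictions remain. The constants are far from practical, and
with our parameters the calibration layers appear only at enormous
diameters. The lower bound uses reading errors in addition to frame
quantization, so exact readings may permit smaller buffers. The upper
bound requires a known profile, a common start, real-valued corrections
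with no slew limit, and the condition $\mu(1+I)\leq10^{-5}$. Both
proofs use the relative correction of~\cite{hw}, and we make no claim
for the additive correction of~\cite{occ}. It would be valuable to know
whether one controller can be optimal for all profiles at once, and
what replaces the diameter on general directed graphs.

\begin{thebibliography}{99}

\bibitem{allan} D.~W. Allan. Time and frequency (time-domain)
  characterization, estimation, and prediction of precision clocks and
  oscillators. \emph{IEEE Trans. Ultrasonics, Ferroelectrics, and
  Frequency Control}, 34(6):647--654, 1987.

\bibitem{hw} M.~Bastiaan, C.~Baaij, M.~Izzard, F.~Klein, S.~Lall, and
  T.~Spalink. bittide: Control time, not flows. arXiv:2503.05033, 2025.

\bibitem{pals} J.~Bund, M.~F\"ugger, and M.~Medina. PALS: Distributed
  gradient clocking on chip. arXiv:2308.15098, 2023.

\bibitem{fl} R.~Fan and N.~Lynch. Gradient clock synchronization.
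  \emph{Distributed Computing}, 18(4):255--266, 2006.

\bibitem{ko} F.~Kuhn and R.~Oshman. Gradient clock synchronization
  using reference broadcasts. arXiv:0905.3454, 2009.

\bibitem{bms} S.~Lall, C.~Ca\c{s}caval, M.~Izzard, and T.~Spalink.
  Modeling and control of bittide synchronization. In \emph{American
  Control Conference}, pages 5185--5192, 2022.

\bibitem{res} S.~Lall, C.~Ca\c{s}caval, M.~Izzard, and T.~Spalink.
  Resistance distance and control performance for bittide
  synchronization. In \emph{European Control Conference}, pages
  1850--1857, 2022.

\bibitem{reframing} S.~Lall, C.~Ca\c{s}caval, M.~Izzard, and
  T.~Spalink. On buffer centering for bittide synchronization. In
  \emph{International Conference on Control, Decision and Information
  Technologies}, pages 2348--2353, 2023.

\bibitem{ls} S.~Lall, C.~Ca\c{s}caval, M.~Izzard, and T.~Spalink.
  Logical synchrony and the bittide mechanism. \emph{IEEE Trans.
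  Parallel and Distributed Systems}, 35(11):1936--1948, 2024.

\bibitem{occ} S.~Lall and T.~Spalink. Modeling buffer occupancy in
  bittide systems. arXiv:2410.05432, 2024.

\bibitem{rot} S.~Lall and T.~Spalink. Buffer centering for bittide
  synchronization via frame rotation. arXiv:2504.07044, 2025.

\bibitem{lenzen} C.~Lenzen. Gradient clock synchronization with
  practically constant local skew. arXiv:2511.01420, 2025.

\bibitem{llw} C.~Lenzen, T.~Locher, and R.~Wattenhofer. Tight bounds
  for clock synchronization. \emph{Journal of the ACM}, 57(2),
  Article~8, 2010.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions.
  \emph{Bulletin of the American Mathematical Society}, 40:837--842,
  1934.

\bibitem{schoss} K.~Schossmaier. \emph{Interval-based clock state and
  rate synchronization}. Dissertation, Technische Universit\"at Wien,
  1998.

\bibitem{spalink} T.~Spalink. \emph{Deterministic sharing of
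  distributed resources}. PhD thesis, Princeton University, 2006.

\end{thebibliography}

\end{document}
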